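# The Detection Limit for Task Types in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mandal, Kong, Katselis and Srikant cluster crowdsourced tasks into easy and hard types using the principal eigenvector of the task-similarity matrix. Their guarantee requires the types to differ both in difficulty and in which workers they favor. We determine how small these differences can be before the responses become indistinguishable from a single-type Dawid–Skene dataset, with labels and reliabilities unknown. We prove a lower bound against all algorithms and match it, up to constant factors, with a polynomial-time test for incoherent reliability vectors. The result holds for any fixed number of types and any ratio of workers to tasks. Differences in worker specialization become visible at the classical spectral scale. Differences in difficulty follow a separate law with three regimes. In one, the required number of tasks is the inverse eighth power of the norm of the reliability vector. In another, it is the two-thirds power of the number of workers, for a fixed gap in collective potential.

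## 1. Introduction

Crowdsourced labels are usually aggregated under the Dawid–Skene (DS) model [2], in which a worker is equally reliable on every task. This is doubtful when some tasks are harder than others. Mandal et al. [1] therefore give each worker one reliability for easy tasks and another for hard tasks. They cluster tasks by the magnitudes of the entries of a principal eigenvector and then run a DS algorithm on each cluster. On real data, they take a second large eigenvalue as evidence that there is more than one type.

Their perfect-clustering theorem excludes two cases: collinear reliability vectors, and an eigenvector whose magnitudes agree on the two types. Its error exponent is the product of two factors, one vanishing in each case. To find out how far such conditions can be relaxed, we ask for a much weaker conclusion than clustering: *when can any algorithm tell that there is more than one type?*

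Our contributions are as follows.

1. We define a quantity $\Gamma$ in terms of the number of workers, the number of tasks, the type proportions and the inner products of the reliability vectors. If $\Gamma$ is small, there are crowds with exactly these inner products that no algorithm can distinguish from a DS crowd (Theorem 3.1).
2. If $\Gamma$ is large and the reliability vectors are incoherent, a polynomial-time test detects the types without knowing the labels or reliabilities (Theorem 3.6). Either kind of difference between types suffices, and the two together help by at most a constant factor.
3. The same crowds limit the clustering exponent of every algorithm (Proposition 3.2). This exhibits a range of separations in which types can be detected although no task can be classified appreciably better than by guessing.

## 2. Background

### 2.1 Problem Setting

There are $n$ workers and $d$ tasks. Task $j$ has an unknown label $y_j\in\{\pm1\}$ and an unknown type $k_j\in[K]$. The responses $X_{ij}\in\{\pm1\}$ are independent, and column $j$ of $M=\mathbb EX$ is $y_jr_{k_j}$. Here $r_k\in[-1,1]^n$ is the reliability vector of type $k$. The DS model is $K=1$, and the hard–easy model of [1] is $K=2$.

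The type proportions are $\alpha_1,\dots,\alpha_K\ge\alpha_0>0$. We say that types are *fixed* if exactly $\alpha_kd$ tasks have type $k$, and *random* if they are drawn independently with these probabilities.

Negating $r_k$ together with the labels of type $k$ leaves $M$ unchanged. We choose these signs to maximize the norm of $u=\sum_k\alpha_kr_k$, and assume $u\ne0$. For two types this means $\langle r_1,r_2\rangle\ge0$. Write

$$r_k=(1+t_k)u+w_k,\qquad w_k\perp u,$$

so that $\sum_k\alpha_kt_k=0$ and $\sum_k\alpha_kw_k=0$. Define

$$\Lambda=\|u\|^2,\qquad \tau=\Big(\sum_k\alpha_kt_k^2\Big)^{1/2},\qquad \omega=\sum_k\alpha_k\|w_k\|^2 .$$

We call $\Lambda$ the *strength* of the crowd, $\tau$ the *difficulty gap*, and $\omega$ the *specialization*. Maximality gives $\|u-2\alpha_kr_k\|\le\|u\|$, that is, $\langle u,r_k\rangle\ge\alpha_k\|r_k\|^2$. Hence

$$1+t_k\ge0,\qquad \|r_k\|\le\sqrt\Lambda/\alpha_0 . \tag{1}$$

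The quantity that governs detection is

$$\Gamma=\max\Big\{\omega\sqrt{d/n},\ \min\big\{\Lambda\sqrt{d/n},\ \Gamma_*\big\}\Big\},\qquad \Gamma_*=\frac{\sqrt d\,\tau^2\Lambda^2}{1+\Lambda+n/d}. \tag{2}$$

Our test needs the differences between types to be spread over the crowd.

**Assumption 2.1.** Every $x\in\operatorname{span}(r_1,\dots,r_K)$ satisfies $\|x\|_\infty\le\mu\|x\|/\sqrt n$.

Some such condition is necessary. If the $r_k$ differ at only one worker and types are random, the responses follow a DS model exactly.

Throughout, $\delta\in(0,1)$ is a target error probability. Constants $c,C$, and those implicit in $O(\cdot),\lesssim,\gtrsim,\asymp$, depend only on $\alpha_0,\mu,\delta$. In particular $K\le1/\alpha_0$, $|t_k|\lesssim\tau\lesssim1$ and $\|w_k\|^2\lesssim\omega$. We write $s_2$ for the second singular value and set

$$\Sigma=\sum_k\alpha_kr_kr_k^\top,\qquad \Omega=\sum_k\alpha_kw_kw_k^\top .$$

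### 2.2 Related Work: Crowdsourcing Models

Optimal label and reliability estimation in the DS model are studied in [3, 4]. Lower bounds for heterogeneous tasks are known for labeling [5, 6] and for clustering from binary feedback [7]. These works assume the model and do not test it. Jaffe et al. [8] use departures from a rank-one covariance to find dependent classifiers, as does the first step of our test. The journal version of [1] also addresses perfect recovery under a separability condition; our comparisons are with the arXiv version. We know of no earlier detection boundary for task types.

### 2.3 Related Work: Detection of Mixtures

Our lower bound uses Ingster's second-moment method [9]. The branch $\omega\asymp\sqrt{n/d}$ of (2) is the familiar rate for detecting a Gaussian mixture or a covariance spike [10, 11], and we do not claim this rate as new.

The new content is the second branch, together with the proof that the two branches describe the whole boundary. Its factor $\sqrt d$ reflects the $d^{-1/4}$ rate for one-dimensional mixtures [12]. Here the null hypothesis is itself a mixture along an unknown direction, and this produces the terms $1$ and $n/d$ in $\Gamma_*$.

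We also use moment matching, a standard tool for mixtures [13]. Testing for an interaction along an estimated main effect goes back to Tukey [14]. Exponents of the form in Proposition 3.2 are known for Gaussian clustering [15, 16].

## 3. Main Results

### 3.1 Limitations of All Algorithms

**Theorem 3.1 (lower bound on detection).** *Let $n\ge K$ and $\|r_k\|^2\le n/(8K)$ for all $k$. Suppose $\Gamma\le c$. There is a distribution over labels and reliability vectors $(\tilde r_1,\dots,\tilde r_K)$ with the following properties.*

1. *Every draw satisfies $\langle\tilde r_k,\tilde r_{k'}\rangle=\langle r_k,r_{k'}\rangle$ for all $k,k'$, has entries in $[-\frac12,\frac12]$, and obeys Assumption 2.1 with $\mu=\sqrt{2K}$.*
2. *With random types, the law of $X$ is within total variation distance $\delta$ of a mixture of DS laws.*

*Consequently, the worst-case false-alarm and miss probabilities of any test sum to at least $1-\delta$, even if it knows the proportions and all these inner products.*

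The proof is in Section 5. The construction also limits clustering, as shown in Appendix A.

**Proposition 3.2 (lower bound on clustering).** *Let $K=2$, $n\ge2$ and $\|r_k\|^2\le n/16$, with no condition on $\Gamma$. Put*

$$S=\frac{\tau^2\Lambda^2}{\Lambda+n/d}+\frac{\omega^2}{\omega+n/d}.$$

*For a distribution with property 1 above and random types, every estimator of $k_j$ errs with probability at least*

$$\min(\alpha_1,\alpha_2)\Big(1-\sqrt{1-e^{-CS}}\Big).$$

*This holds even if the estimator is given all the other types, so it also bounds the failure probability of perfect clustering.*

### 3.2 A Matching Spectral Test

Let $X_{I,J}$ be the submatrix of workers $I$ and tasks $J$. We call $\langle h,X_{I,j}\rangle$ the *margin* of task $j$ under the weights $h$.

> **Algorithm 1: Testing for more than one type**
>
> **Input:** responses $X$ and a bound $K\ge2$ on the number of types.
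>
> 1. Assign each worker to $I_1$ or $I_2$, and each task to one of $J_0,\dots,J_K$, independently and uniformly.
> 2. *Rank check.* Form $X_{I_1,[d]}X_{I_2,[d]}^\top$ if $n\le d$, and $X_{[n],J_0}^\top X_{[n],J_1}$ otherwise. Reject the DS model if its second singular value exceeds $C_0\sqrt{nd}$.
> 3. For $g=1,2$, let $H_g$ be the span of the top left singular vector of $X_{I_g,J_0}$. For $l=1,\dots,K-1$, replace $H_g$ by $H_g+W_lH_g$, where $W_l=|J_l|^{-1}X_{I_g,J_l}X_{I_g,J_l}^\top-\mathrm{Id}$.
> 4. *Margin check.* Let $V_g$ be the span of the vectors $(\langle h,X_{I_g,j}\rangle^2)_{j\in J_K}$, $h\in H_g$, each centered to have sum zero. Reject if some unit vectors in $V_1$ and $V_2$ have inner product above $C_0/\sqrt d$.
>
> **Return:** accept if neither check rejects.

Since $\dim H_g\le2^K$, the space $V_g$ is spanned by at most $4^K$ centered products of margins. The algorithm therefore runs in polynomial time. Its analysis rests on three ideas.

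1. Squaring a margin removes the unknown label. In the DS model, the squared margins of the two halves of the crowd are independent i.i.d. sequences. A difficulty gap makes them correlated.
2. Large specialization is caught by the rank check.
3. Specialization that is too small for the rank check can still tilt the estimated singular vector enough to cancel the difficulty gap. Step 3 builds a space that contains a vector with this tilt removed.

The corresponding lemmas are proved in Appendix B.

**Lemma 3.3.** *If $C_0$ and $d$ are large enough, Algorithm 1 rejects with probability at most $\delta$ under every DS model.*

In the next three statements, Assumption 2.1 holds, labels are arbitrary, and types are fixed or random.

**Lemma 3.4.** *There is a constant $R_1$ such that, if $\omega\ge R_1\sqrt{n/d}$ and $n,d\ge C$, the rank check rejects with probability at least $1-\delta$.*

**Lemma 3.5.** *For every $\varepsilon>0$ the following holds once $R$ is large enough. Suppose $\omega<R_1\sqrt{n/d}$ and $\Gamma,n,d\ge R$. With probability at least $1-\delta/2$, each $H_g$ contains a unit vector $h$ for which*

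$$\langle h,X_{I_g,j}\rangle^2=a_g+b_g\big(\varphi(k_j)+\epsilon_{gj}+\zeta_{gj}\big),\qquad \varphi(k)=\frac{(1+t_k)^2-1}{\tau},$$

*for all $j\in J_K$. Given the types, the partition and the columns outside $J_K$, the quantities $h,a_g,b_g,\epsilon_{gj}$ are deterministic, with $b_g>0$ and $|\epsilon_{gj}|\le\varepsilon$. The $\zeta_{gj}$ are then independent and centered, with variance at most $C\sqrt d/R$.*

Together they give the converse of Theorem 3.1.

**Theorem 3.6 (upper bound on detection).** *If $n,d\ge C$, Algorithm 1 has false-alarm probability at most $\delta$. If also $\Gamma\ge C$, it rejects with probability at least $1-\delta$.*

## 4. Discussion

**The number of tasks.** Solving (2) for $d$, the number of tasks needed to detect the types is of order

$$1+\min\left\{\frac n{\omega^2},\ \ \frac n{\Lambda^2}+\frac{(1+\Lambda)^2}{(\tau\Lambda)^4}+\frac{n^{2/3}}{(\tau\Lambda)^{4/3}}\right\}.$$

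Consider collinear types, so that $\omega=0$. Then $M$ has rank one, and there is no second signal eigenvalue for the diagnostic of [1] to find. The product $\tau\Lambda$ is comparable to the largest gap between the potentials $\|r_k\|^2$. Each term in the denominator of $\Gamma_*$ can be decisive.

- For a strong crowd, $\Lambda\asymp n$, the smallest detectable gap is $\tau\asymp n^{-1/2}d^{-1/4}$.
- For a weak crowd with $\tau\asymp1$ and $\Lambda\le n^{-1/2}$, detection takes order $\|u\|^{-8}$ tasks. The cause is the unknown labels.
- For $\Lambda=\sqrt n$ and $\tau=n^{-1/4}$, detection takes order $n^{1/3}$ tasks. The cause is the unknown reliabilities.

**Comparison with the clustering theorem.** The failure probability in [1] is at most $2d^2e^{-cnD}$, where in our notation

$$nD\asymp\tau^2\omega^2/n .$$

To see this, write $r_k=u+\sigma_kv$ with $\sigma_k$ of mean zero and variance one under $\alpha$. Let the Gram matrix of $(u,v)$ have eigenvalues $\lambda_1\ge\lambda_2$ and top eigenvector $(\cos\theta,\sin\theta)$. Their definition gives $n\sqrt D\asymp\min(\lambda_1-\lambda_2,\lambda_2)|\sin\theta|$. We have $\lambda_1\asymp\Lambda$, $\lambda_2\asymp\omega$ and $(\lambda_1-\lambda_2)|\sin\theta\cos\theta|=\tau\Lambda$. Finally $|\cos\theta|\asymp1$, because $\cos\theta+\sigma_k\sin\theta$ has one sign when $\langle r_1,r_2\rangle\ge0$.

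Thus their guarantee degenerates when either $\tau$ or $\omega$ vanishes, whereas detection fails only when both are small. Their exclusion of $\tau=0$ nevertheless reflects a real barrier. Take $\tau=0$, $\Lambda\asymp n$, $\omega=c\sqrt{n/d}$ and $n\gg d\log^2d$. Then $\|r_1\pm r_2\|^2\gg\log d$, so an observer who knows the reliabilities clusters perfectly by Hoeffding's inequality. Without that knowledge, Theorem 3.1 says that the types cannot even be detected. In this case the crowds of Section 5.3 also have average reliability bounded away from zero, as assumed in [1].

## 5. Proof of Theorem 3.1: Indistinguishability

We first construct the crowds and treat those with $\Lambda\sqrt{d/n}$ small. We then treat three cases, according to which of $\Lambda$, $1$ and $n/d$ is largest.

### 5.1 Construction and Preliminaries

Let $n'=\lfloor n/K\rfloor\ge n/(2K)$. Form groups $0,\dots,K-1$ of $n'$ workers each, and give any remaining workers reliability zero. Choose an orthonormal family $e_0,\dots,e_{K-1}$ whose span contains all $r_k$, and put $a_l(k)=\langle r_k,e_l\rangle$. Worker $i$ in group $l$ receives

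$$\tilde r_{ki}=\xi_i\,a_l(k)/\sqrt{n'},\qquad \xi_i\in\{\pm1\}.$$

Property 1 holds for every choice of signs. Unless stated otherwise, signs and labels are independent and uniform.

We use two choices of the family. In *mean coordinates*, $e_0=u/\|u\|$. In *principal coordinates*, the $e_l$ are the leading eigenvectors of $\Sigma$. In both cases $|a_l(k)|\lesssim\sqrt\omega$ for $l\ge1$, since the principal direction minimizes the mean squared residual.

For a mixture $P=\mathbb E_\theta P_\theta$ and a reference law $P_0$,

$$1+\chi^2(P\|P_0)=\mathbb E_{\theta,\theta'}\sum_x\frac{P_\theta(x)P_{\theta'}(x)}{P_0(x)},$$

where primes denote independent copies. We call the inner sum the *kernel*. It multiplies over independent coordinates. For a single sign with means $a,a'$ and reference mean $b$, it equals

$$1+(a-b)(a'-b)/(1-b^2). \tag{3}$$

Total variation is at most $\sqrt{\chi^2}$, so it suffices to show $\chi^2\le\delta^2$.

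We also use the standard consequences of Hoeffding's lemma. If $x$ is a sum of independent centered variables bounded by numbers $c_i$, and $s^2=\sum c_i^2$, then

$$\mathbb Ee^{x}\le e^{s^2/2},\qquad \mathbb Ee^{x^2}\le(1-2s^2)^{-1/2}\ \text{ when } s^2<\tfrac12 . \tag{4}$$

Suppose first that $\Lambda\sqrt{d/n}\le c_1$. Use mean coordinates and the uniform reference law, which is the DS law with $r=0$. Given $\xi$, the columns are i.i.d. Put $x_l=(\Lambda/n')\sum_{i\in\text{group }l}\xi_i\xi_i'$. By (1) and (3), after averaging over labels, the kernel of one column is at most

$$\mathbb E_{k,k'}\cosh\Big(\sum_l\frac{a_l(k)a_l(k')}{\Lambda}x_l\Big)\le\exp\Big(C\sum_lx_l^2\Big).$$

By (4), $1+\chi^2\le(1-Cd\Lambda^2/n)^{-K/2}$. Fix $c_1$ small enough that this gives $\chi^2\le\delta^2$.

From now on $\Lambda\sqrt{d/n}>c_1$. Taking $c\le c_1/2$, the hypothesis $\Gamma\le c$ gives

$$\Gamma_*\le c,\qquad \omega\le c\sqrt{n/d},\qquad \omega\le\Lambda/2 . \tag{5}$$

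### 5.2 Reduction to One Group of Workers

In Sections 5.2–5.4, set $\xi_i=1$ throughout group $0$. For one task, let $O$ be the responses of group $0$, possibly together with the label. Let $P_1$ be the law of $O$, and let $P_0$ be a reference law for it. For $l\ge1$, put $q_l=ya_l(k)/\sqrt\omega$, or $q_l=0$ if $\omega=0$. These variables are bounded. Define

$$\chi_0=\chi^2(P_1\|P_0),\qquad b_l=\sum_o\frac{\big(\mathbb E[q_l\mathbf 1\{O=o\}]\big)^2}{P_0(o)} .$$

The number $b_l$ measures how much group $0$ reveals about the signal carried by group $l$.

**Lemma 5.1.** *Let the reference law have i.i.d. columns, with $O\sim P_0$ and all other responses uniform. If $d\omega^2/n$ is small, the whole dataset satisfies*

$$1+\chi^2\le\exp\Big(d\chi_0+d\sum_lb_l^2\Big)\,(1-Cd\omega^2/n)^{-K/2}.$$

*Proof.* Now put $x_l=(\omega/n')\sum_{i\in\text{group }l}\xi_i\xi_i'$ for $l\ge1$. By (3), the kernel of one column is at most

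$$\sum_o\frac1{P_0(o)}\,\mathbb E\Big[\exp\Big(\sum_lq_lq_l'x_l\Big)\mathbf 1\{O=O'=o\}\Big].$$

If $\|x\|\ge1$, this is at most $(1+\chi_0)e^{C\|x\|^2}$. If $\|x\|<1$, a second-order expansion bounds it by

$$1+\chi_0+\sum_lb_lx_l+C(1+\chi_0)\|x\|^2 .$$

Since $b_lx_l\le b_l^2+x_l^2$, both bounds are at most $\exp(\chi_0+\sum_lb_l^2+C\|x\|^2)$. Raise this to the power $d$ and apply (4). ∎

By (5), in the next two cases it is enough to show that $d\chi_0+d\sum_lb_l^2\lesssim\Gamma_*^2$.

### 5.3 Strong Crowds: $\Lambda\ge\max(1,n/d)$

Here $\sqrt d\,\tau^2\Lambda\le3\Gamma_*$. Use mean coordinates and include the label in $O$. Let $P_0$ be the DS law with a uniform label and reliability $\beta=\sqrt{\Lambda/n'}\le\frac12$ on group $0$.

Set $z=\beta^2/(1-\beta^2)$ and $\bar q_l(k)=a_l(k)/\sqrt\omega$. Both $t_k$ and $\bar q_l(k)$ are centered. By (3) and (4),

$$1+\chi_0=\mathbb E(1+zt_kt_{k'})^{n'}\le e^{C\tau^4\Lambda^2},$$

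$$b_l=\mathbb E\Big[\bar q_l(k)\bar q_l(k')\big((1+zt_kt_{k'})^{n'}-1\big)\Big]\lesssim\tau^2\Lambda .$$

Hence $d\chi_0+d\sum_lb_l^2\lesssim d\tau^4\Lambda^2\lesssim\Gamma_*^2$. Discarding the labels can only decrease the divergence.

### 5.4 Weak Crowds: $1\ge\max(\Lambda,n/d)$

Here $\sqrt d\,\tau^2\Lambda^2\le3\Gamma_*$. Use principal coordinates and do not include the label in $O$. Let $\lambda_1$ be the top eigenvalue of $\Sigma$, so $\Lambda\le\lambda_1\lesssim\Lambda$. The variable $p=ya_0(k)/\sqrt{\lambda_1}$ is bounded and satisfies $\mathbb Ep^2=1$ and $\mathbb Epq_l=0$.

We first show that $|p^2-1|\lesssim\tau$. With $g=\sum_k\alpha_kt_kw_k$, we have $\|g\|\le\tau\sqrt\omega$ and

$$\Sigma=(1+\tau^2)uu^\top+ug^\top+gu^\top+\Omega .$$

The component $e_\perp$ of $e_0$ orthogonal to $u$ therefore satisfies $(\lambda_1-\Omega)e_\perp=\langle u,e_0\rangle g$. By (5), $\|e_\perp\|\le2\tau$. Thus $a_0(k)=\langle u,e_0\rangle+O(\tau\sqrt\Lambda)$. The possible values of $p^2$ differ by $O(\tau)$ and average to one, which proves the claim.

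Taylor expansion about $p^2=1$ now gives, for $m\ge1$,

$$|\mathbb Ep^{2m}-1|\le C^m\tau^2,\qquad |\mathbb Eq_lp^{2m+1}|=|\mathbb Eq_lp(p^{2m}-1)|\le C^m\tau .$$

Let $P_0$ be the DS law with a uniform hidden label and reliability $\beta=\sqrt{\lambda_1/n'}\le\frac12$ on group $0$. By the arithmetic–geometric mean inequality, its density with respect to the uniform law is at least $(1-\beta^2)^{n'/2}\gtrsim1$.

For a set $U$ of workers, the Fourier coefficient of the density of $P_1-P_0$ is $\beta^{|U|}(\mathbb Ep^{|U|}-\mathbb Ey^{|U|})$. It vanishes unless $|U|$ is even and at least four. For the signed measure $\mathbb E[q_l\mathbf 1\{O=\cdot\}]$, the coefficient is $\beta^{|U|}\mathbb Eq_lp^{|U|}$. It vanishes unless $|U|$ is odd and at least three. Parseval's identity and $\binom{n'}m\beta^{2m}\le\lambda_1^m/m!$ yield

$$\chi_0\lesssim\tau^4\sum_{m\ge4}\frac{(C\lambda_1)^m}{m!}\lesssim\tau^4\Lambda^4,\qquad b_l\lesssim\tau^2\sum_{m\ge3}\frac{(C\lambda_1)^m}{m!}\lesssim\tau^2\Lambda^3 .$$

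Again $d\chi_0+d\sum_lb_l^2\lesssim\Gamma_*^2$.

### 5.5 Many Workers: $n/d\ge\max(1,\Lambda)$

Use mean coordinates, uniform signs in every group, and labels all equal to $1$. With $\beta=\sqrt{\Lambda/n'}$,

$$d\beta^2\lesssim1,\qquad n'\tau^2\beta^4d^{3/2}\lesssim\Gamma_* . \tag{6}$$

The reference law is the mixture of DS laws with reliability $\beta\xi_i$ in group $0$ and zero elsewhere. This time we condition on the types, which makes the *rows* independent. Write $t=(t_{k_j})_{j\in[d]}$ and $z=\beta t/(1-\beta^2)$.

For a row $x$ in group $0$ with sign $\xi$, the likelihood ratio of $(\xi,x)$ is $\prod_j(1+z_j(\xi x_j-\beta))$. The likelihood ratio of $x$ alone is its conditional expectation given $x$ under the reference law. Write this as $1+F_t+G_t$, where $F_t$ is the part linear in $t$. Norms and inner products of functions below refer to the reference law.

The terms in the expansion of the product are orthogonal, and conditional expectation is a contraction. Therefore

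$$\|G_t\|_2^2\le e^{\|z\|^2}-1-\|z\|^2\lesssim(\tau^2d\beta^2)^2 .$$

The linear part is

$$F_t(x)=m(x)\langle z,x\rangle-\beta\sum_jz_j,\qquad m(x)=\mathbb E[\xi\mid x]=\tanh\Big(\operatorname{artanh}(\beta)\sum_jx_j\Big).$$

For any vector $z$, we have $\|\langle z,x\rangle\|_4\lesssim\|z\|(1+\beta\sqrt d)\lesssim\|z\|$. Applied to the all-ones vector, this gives $\|m\|_4\lesssim\beta\sqrt d$. Hence the linear map $t\mapsto F_t$ on $\mathbb R^d$ has operator norm $O(\beta^2\sqrt d)$. In particular $\|F_t\|_2\lesssim\tau d\beta^2$.

The kernel of this row is

$$1+\langle F_t,F_{t'}+G_{t'}\rangle+\langle G_t,F_{t'}\rangle+\langle G_t,G_{t'}\rangle .$$

The kernel of a row in group $l\ge1$ is at most $\cosh(x_l/n')$, where $x_l=\sum_ja_l(k_j)a_l(k_j')$. Multiplying over rows,

$$1+\chi^2\le\mathbb E\exp\Big(n'\langle F_t,F_{t'}+G_{t'}\rangle+n'\langle G_t,F_{t'}\rangle+n'\langle G_t,G_{t'}\rangle+\sum_{l\ge1}\frac{x_l^2}{2n'}\Big).$$

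We bound the terms in the exponent in turn.

- Given $t'$, the first is a linear form in $t$ whose coefficient vector has norm $O(n'\tau\beta^4d^{3/2})$. The coordinates of $t$ are independent, centered and $O(\tau)$. By (6), the bound (4) applies with $s\lesssim\Gamma_*$.
- The same holds for the second term, given $t$.
- The third is deterministically $O(n'\tau^4d^2\beta^4)=O\big(\Gamma_*^2\,n/(d\Lambda^2)\big)=O(\Gamma_*^2/c_1^2)$.
- Each $x_l$ is a sum of $d$ independent centered terms of size $O(\omega)$. So (4) applies to $x_l/\sqrt{n'}$ with $s^2\lesssim d\omega^2/n$.

Hölder's inequality and (5) give $\chi^2\le\delta^2$ once $c$ is small enough in terms of $c_1$. This proves Theorem 3.1. ∎

## 6. Conclusion

For incoherent crowds, the quantity (2) determines up to constants when task types can be detected, in the worst case over reliability vectors with given inner products. Below this boundary, no refinement of spectral clustering, and no other method, can certify that types exist. We have not determined the sharp constants. The lower bound uses some workers who are slightly worse than chance, and the boundary may change if all reliabilities are known to be nonnegative. Types of vanishing proportion also remain open.

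## References

1. S. Mandal, S. T. Kong, D. Katselis, R. Srikant. Spectral clustering for crowdsourcing with inherently distinct task types. arXiv:2302.07393. Journal version: Spectral clustering and labeling for crowdsourcing with inherently distinct task types, *TMLR*, 2025.
2. A. P. Dawid, A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.
3. C. Gao, Y. Lu, D. Zhou. Exact exponent in optimal rates for crowdsourcing. *ICML*, 2016.
4. T. Bonald, R. Combes. A minimax optimal algorithm for crowdsourcing. *NeurIPS*, 2017.
5. A. Khetan, S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. *NeurIPS*, 2016.
6. D. Kim, J. Lee, H. W. Chung. A worker-task specialization model for crowdsourcing: efficient inference and fundamental limits. arXiv:2111.12550.
7. K. Ariu, J. Ok, A. Proutiere, S.-Y. Yun. Optimal clustering from noisy binary feedback. arXiv:1910.06002.
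8. A. Jaffe, E. Fetaya, B. Nadler, T. Jiang, Y. Kluger. Unsupervised ensemble learning with dependent classifiers. *AISTATS*, 2016.
9. Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
10. N. Verzelen, E. Arias-Castro. Detection and feature selection in sparse mixture models. *Ann. Statist.*, 2017.
11. T. Cai, Z. Ma, Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, 2015.
12. J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 1995.
13. N. Doss, Y. Wu, P. Yang, H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.*, 2023.
14. J. W. Tukey. One degree of freedom for non-additivity. *Biometrics*, 1949.
15. C. Giraud, N. Verzelen. Partial recovery bounds for clustering with the relaxed K-means. *Math. Stat. Learn.*, 2018.
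16. M. Ndaoud. Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 2022.
17. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A. Proof of Proposition 3.2

Use mean coordinates, uniform signs and labels equal to $1$. Reveal all columns and types other than those of task $j$. The signs $\xi_i$ remain independent, with posterior means $m_i$.

By Pinsker's inequality, $\mathbb Em_i^2$ is at most twice the mutual information between $\xi_i$ and the revealed data. Comparing with the uniform law bounds this information by the expected sum of the squared means in row $i$. Thus $\mathbb Em_i^2\lesssim\min(1,d\Lambda/n)$ in group $0$, and $\mathbb Em_i^2\lesssim\min(1,d\omega/n)$ in group $1$.

Given the revealed data and $k_j=k$, column $j$ has independent entries with means $m_ia_l(k)/\sqrt{n'}\in[-\frac12,\frac12]$. The Kullback–Leibler divergence between the two hypotheses on $k_j$ is therefore at most

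$$C\tau^2\Lambda\min(1,d\Lambda/n)+C\omega\min(1,d\omega/n)\lesssim S .$$

The Bayes error is at least $\min(\alpha_1,\alpha_2)(1-\mathrm{TV})$. The Bretagnolle–Huber inequality $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ finishes the proof. ∎

## Appendix B. Analysis of Algorithm 1

### B.1 Standard Estimates

We use a bounded number of probabilistic estimates. By enlarging their constants, we make their total failure probability as small a fraction of $\delta$ as needed. Let $Z$ be an $N\times N'$ block of $X-M$ or of its transpose.

**(F1)** If $Q_1,Q_2$ are independent of $Z$ and have $a,b$ orthonormal columns, then $\|Q_1^\top ZQ_2\|\lesssim\sqrt a+\sqrt b$. Also $\|ZZ^\top-\mathbb EZZ^\top\|\lesssim\sqrt{NN'}+N$. These follow from Hoeffding's and Bernstein's inequalities on nets [17, Ch. 4].

**(F2)** For unit vectors $e,h$ and a column $x$ with mean $\pm r$,

$$\operatorname{Var}\big(\langle e,x\rangle\langle h,x\rangle\big)\lesssim1+\langle e,r\rangle^2+\langle h,r\rangle^2 .$$

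This holds because the centered projections have bounded fourth moments.

**(F3)** We have $|I_g|\asymp n$ and $|J_l|=d/(K+1)+O(\sqrt d)$. The type proportions in $[d]$ and in each $J_l$ are $\alpha_k+O(d^{-1/2})$. Under Assumption 2.1, for all $x,x'\in\operatorname{span}(r_1,\dots,r_K)$,

$$2\sum_{i\in I_g}x_ix_i'=\langle x,x'\rangle+O\big(\|x\|\|x'\|/\sqrt n\big).$$

All of these follow from Chebyshev's inequality, applied in the last case to an orthonormal basis.

### B.2 Proofs of Lemmas 3.3 and 3.4

Let $Y=X$ if $n\le d$ and $Y=X^\top$ otherwise, and put $N=\min(n,d)$. The rank check uses $Y_1Y_2^\top$, where $Y_1,Y_2$ are disjoint blocks of rows with noise parts $Z_1,Z_2$. Let $Q$ be an orthonormal basis of the row space of $\mathbb EY$. Then

$$Y_1Y_2^\top=(Y_1Q)(Y_2Q)^\top+Z_1(\mathrm{Id}-QQ^\top)Z_2^\top . \tag{7}$$

The matrix $(\mathrm{Id}-QQ^\top)Z_2^\top$ has rank at most $N$ and norm $O(\sqrt{\max(n,d)})$. Conditioning on it and applying (F1) to $Z_1$ shows that the last term of (7) has norm $O(\sqrt{nd})$.

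*Proof of Lemma 3.3.* Under a DS model, $Q$ has at most one column, so $s_2(Y_1Y_2^\top)\lesssim\sqrt{nd}$.

For the margin check, condition on the partition and the columns outside $J_K$. The spaces $V_1,V_2$ are independent. Their laws are invariant under permutations of $J_K$, because the law of the squared margins does not depend on the labels.

Let $\Pi_g$ be the projection onto $V_g$. By permutation invariance, $\mathbb E\Pi_g$ is a multiple of the projection onto vectors of sum zero. Its trace is at most $4^K$. Therefore $\mathbb E\|\Pi_1\Pi_2\|_F^2\le16^K/(|J_K|-1)$, and Markov's inequality finishes the proof. ∎

*Proof of Lemma 3.4.* For each $k$,

$$\Sigma\succeq uu^\top+\alpha_k(r_k-u)(r_k-u)^\top .$$

The two leading eigenvalues on the right have product $\alpha_k\Lambda\|w_k\|^2$, and the larger is $O(\Lambda)$. Hence $s_2(\Sigma)\gtrsim\omega$.

Put $U_g=Y_gQ$. We have $d\omega\ge R_1\sqrt{nd}\ge R_1N$, so (F1) and (F3) give $s_2(U_1)^2\gtrsim d\omega$ for large $R_1$. They also give $\|U_1x\|\le2\|U_2x\|+C\sqrt N\|x\|$ for all $x$. Consequently

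$$U_1U_2^\top U_2U_1^\top\succeq U_1\big(\tfrac18U_1^\top U_1-CN\,\mathrm{Id}\big)U_1^\top ,$$

and so $s_2(U_1U_2^\top)\gtrsim d\omega\ge R_1\sqrt{nd}$. By (7), the rank check rejects when $R_1$ is large enough. ∎

### B.3 Proof of Lemma 3.5

Implicit constants do not depend on $R$, and $o(\cdot)$ refers to $R\to\infty$, uniformly in all other parameters. Since $R>R_1$, the hypotheses give

$$\omega\lesssim\sqrt{n/d},\qquad\Lambda\gtrsim R\sqrt{n/d},\qquad\tau^2\Lambda^2\gtrsim R(1+\Lambda+n/d)/\sqrt d . \tag{8}$$

Let $L=\Lambda^2/(\Lambda+n/d)$. Then $\tau^2L\gtrsim R/\sqrt d$ and $\Lambda/L=1+n/(d\Lambda)\lesssim1+\sqrt{n/d}$. Together with (8), this gives

$$\omega=o(\Lambda),\quad \omega=o(\tau\Lambda\sqrt d),\quad \omega=o(\sqrt n\,\tau^2L),\quad \Lambda\lesssim\sqrt n\,L,\quad \sqrt n(1+\Lambda)=o(d\Lambda^2). \tag{9}$$

Also $(\Lambda+n/d)/L=(\Lambda/L)^2\lesssim1+n/d$, so

$$\frac{\tau^2L^2}{1+L}=\frac{\tau^2\Lambda^2}{(\Lambda+n/d)(1+1/L)}\gtrsim\frac R{\sqrt d}. \tag{10}$$

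**Restriction to half of the workers.** Restrict the $r_k$ to $I_g$ and recompute $u,t_k,w_k$, keeping the signs. By (F3), $\Lambda$ changes by a constant factor, and each $t_k$ changes by $O(\sqrt{\omega/(n\Lambda)})=o(\tau)$. The value of $\omega$ does not increase. Thus (8)–(10), the bound $\|r_k\|^2\lesssim\Lambda$ and Assumption 2.1 persist up to constants. We work with the restricted quantities and omit $g$.

The matrix $\Omega$ has rank at most $K-1$. Write $\Omega=\sum_{l=1}^{K-1}\omega_le_le_l^\top$, with orthonormal $e_l\perp u$. For a vector $h$, define

$$A(h)=\langle h,u\rangle,\qquad B_l(h)=\sqrt{\omega_l}\,\langle h,e_l\rangle .$$

Note that $|\langle h,w_k\rangle|\lesssim\max_l|B_l(h)|$. We show by induction that, after $l$ updates, $H$ contains a unit vector with

$$A^2\gtrsim L,\qquad B_m=o(|A|)\ \text{ for all } m,\qquad B_m=o(\tau|A|)\ \text{ for } m\le l . \tag{11}$$

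**The initial vector.** In this step $X,M$ denote the block with tasks $J_0$. We have $\|M\|^2\asymp d\Lambda$.

If $n\le d$, then (F1) and Assumption 2.1 give

$$\big\|XX^\top-|J_0|\mathrm{Id}-MM^\top\big\|\lesssim\sqrt{nd\Lambda}+\sqrt{nd}+d\Lambda/n=o(d\Lambda).$$

The top left singular vector $h$ therefore satisfies $d\Lambda\lesssim\|M^\top h\|^2\lesssim d(A^2+\omega)$. So $A^2\gtrsim\Lambda\ge L$, while $B_m^2\le\omega=o(\Lambda)$.

If $n>d$, then $\Lambda\gtrsim R$ and

$$\big\|X^\top X-|I|\mathrm{Id}-M^\top M\big\|\lesssim d\sqrt\Lambda+\sqrt{nd}+\Lambda=o(d\Lambda).$$

The top right singular vector $f$ has $\|Mf\|^2\gtrsim d\Lambda$ and $\|Xf\|^2\lesssim n+d\Lambda$. The component of $Mf$ orthogonal to $u$ has norm $O(\sqrt{d\omega})$. By (F1),

$$|A(Xf)|\ge c\sqrt d\,\Lambda-C\sqrt{d\Lambda},\qquad |B_m(Xf)|\lesssim\sqrt d(\omega+\sqrt\omega)=o(\sqrt d\,\Lambda).$$

Hence $h=Xf/\|Xf\|$ satisfies (11) with $l=0$.

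**One update.** Suppose $h$ satisfies (11) at stage $l-1$, and write $A=A(h)$. The vector $h'=(W_l-\omega_l\mathrm{Id})h$ lies in the updated space. The responses in block $J_l$ are independent of $h$, and

$$\mathbb EW_l=\sum_k\hat\alpha_kr_kr_k^\top-\Delta .$$

Here $\hat\alpha_k=\alpha_k+O(d^{-1/2})$, and $\Delta$ is diagonal with $\|\Delta\|\lesssim\Lambda/n$. Using $\langle h,r_k\rangle=(1+t_k)A+\langle h,w_k\rangle$ and $\sum_k\alpha_kw_k=0$, we obtain

$$\mathbb EA(h')=\Lambda A\big(1+\tau^2+o(1)\big)+O(\Lambda^{3/2}/n),$$

$$\mathbb EB_m(h')=(\omega_m-\omega_l)B_m(h)+O\big(\omega|A|(\tau+d^{-1/2})+\sqrt\omega\,\Lambda/n\big).$$

By (F2), the variances of $A(h')$ and $B_m(h')$ are $O(\Lambda(1+\Lambda)/d)$ and $O(\omega(1+\Lambda)/d)$. Chebyshev's inequality, (9) and $A^2\gtrsim L$ now give

$$A(h')=\Lambda A\big(1+\tau^2+o(1)\big),\qquad B_m(h')=(\omega_m-\omega_l)B_m(h)+o(\tau\Lambda|A|).$$

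The first term of $B_m(h')$ vanishes for $m=l$. For other $m$ it is $o(\Lambda|B_m(h)|)$. This proves the two claims about $B_m$ in (11).

For the norm, sum (F2) over the coordinate vectors and use Markov's inequality:

$$\|h'\|^2\lesssim\Lambda A^2+\omega^2+\frac{\Lambda^2}{n^2}+\frac nd(1+A^2)\lesssim A^2\Big(\Lambda+\frac nd\Big).$$

The last step uses $\omega^2+\Lambda^2/n^2+n/d\lesssim\Lambda^2=L(\Lambda+n/d)$. Hence $A(h'/\|h'\|)^2\gtrsim L$, which completes the induction.

**The squared margins.** After $K-1$ updates, $\langle h,r_k\rangle=A(1+t_k+o(\tau))$. For a task of type $k$, the squared margin has mean

$$\langle h,r_k\rangle^2+1-\sum_ih_i^2r_{ki}^2 .$$

By Assumption 2.1 and (9),

$$|r_{ki}^2-u_i^2|\lesssim\sqrt{\Lambda(\tau^2\Lambda+\omega)}\,/n\lesssim\tau L/\sqrt n=o(\tau A^2).$$

So the mean equals a number independent of $k$ plus $\tau A^2(\varphi(k)+o(1))$. Returning to the unrestricted $t_k$ and $\tau$ changes $\varphi$ by $o(1)$.

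By (F2), the variance is $O(1+A^2)$. After dividing the squared margin by $b_g=\tau A^2$, the variance is $O\big((1+L)/(\tau^2L^2)\big)$. By (10), this is $O(\sqrt d/R)$. ∎

### B.4 Proof of Theorem 3.6

Lemma 3.3 bounds the false-alarm probability, and Lemma 3.4 covers $\omega\ge R_1\sqrt{n/d}$. In the remaining case, apply Lemma 3.5.

The function $\varphi$ is bounded. Since $t_{\max}\ge0$, and $t_{\min}\ge-1$ by (1),

$$\max\varphi-\min\varphi=\frac{(t_{\max}-t_{\min})(2+t_{\max}+t_{\min})}{\tau}\ge1 .$$

By (F3), the sample variance of $\varphi(k_j)$ over $J_K$ is at least a positive constant.

Put $\nu=C\sqrt d/R$, and consider the two sequences $\varphi(k_j)+\epsilon_{gj}+\zeta_{gj}$ for $g=1,2$. By Chebyshev's inequality, their sample covariance differs from that sample variance by

$$O\big(\varepsilon+(\sqrt\nu+\nu)/\sqrt d\big).$$

It is therefore at least a positive constant when $\varepsilon$ is small and $R$ is large. By Markov's inequality, both sample variances are $O(1+\nu)$.

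The sample correlation is thus at least $c\min(1,R/\sqrt d)$, which exceeds $C_0/\sqrt d$ when $R$ and $d$ are large. This correlation is the inner product of two unit vectors in $V_1$ and $V_2$, so the margin check rejects. ∎
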